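\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\qn}[1]{\|#1\|_{Q,\infty}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{STEP #1.}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}

\title{Error Bounds for Bayesian Preference Elicitation:\\ No Prior Breaks the Quadratic Barrier for Rankings}
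\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian estimation of a $p$-dimensional partworth vector from $N$ responses to a fixed questionnaire, and ask whether some prior makes the posterior accurate for every linear contrast when $N\ll p^2$. The prior may be any probability measure and may depend on the questionnaire. We prove a rigidity theorem. If the posterior is mildly localized and its mean is biased by $o(p/\sqrt N)$ standard errors, then the logarithm of the local prior mass is, up to $o(p)$, a potential for an explicit vector field built from the Fisher information. In the Bradley--Terry--Luce model this rules out the Jeffreys prior on every questionnaire of bounded coherence. For Plackett--Luce rankings of three items the field has no potential. As a result, on a simple ranking questionnaire, \emph{every} prior misses the parametric rate by a power of $p$ whenever $p^{1+\epsilon}\le N\le p^{2-\epsilon}$. The rate is attainable on the same questionnaire from $N\asymp p\log p$, even by a Bayesian, provided that all but the top choice of each ranking is discarded. For panels of respondents, the existence of a potential is necessary and sufficient for some prior to break the quadratic barrier.
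\end{abstract}

\section{Introduction}

Preference elicitation estimates utility parameters from choices or rankings collected with a questionnaire. In conjoint analysis this is commonly done by Bayesian methods, often with a hierarchical prior that pools information across respondents~\cite{Lenk}. The posterior of the partworth vector $\theta\in\R^p$ is computed once and is then used to assess many contrasts $a^\top\theta$, such as the utility difference between two products averaged over a market segment. One would like it to locate each contrast to within a bounded number of standard errors.

For likelihood methods the obstacle is bias. Li and Xu~\cite{LiXu} analyze the maximum likelihood estimator (MLE) in the Bradley--Terry--Luce (BTL) model with linear utilities and an arbitrary fixed questionnaire of $N$ comparisons. Its second-order bias can amount to $p/\sqrt N$ standard errors, and their guarantee of query-wise optimality requires $N\gtrsim p^2$, up to logarithmic, coherence and dynamic range factors. This \emph{quadratic barrier} goes back to Portnoy~\cite{Portnoy}. Frequentist corrections can break it: the jackknife reaches $N\gg p^{3/2}$ for general Z-estimators~\cite{Lin}, and higher-order corrections reach nearly linear sample sizes in related problems~\cite{Chang}. Li and Xu close by asking whether their theory extends to posterior distributions, including the one given by the Jeffreys prior, and whether it extends to the Plackett--Luce model and to utilities that are nonlinear in their parameters.

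On the Bayesian side, Katsevich~\cite{Katsevich} proves Bernstein--von Mises theorems for $N\gg p^2$, and S\'aenz and Sur~\cite{Saenz} describe posterior marginals for particular classes of priors when $N\asymp p$. In fixed dimension, Hartigan~\cite{Hartigan} found the differential equations that a smooth prior must satisfy to remove the leading bias of the posterior mean. Sakai, Matsuda and Kubokawa~\cite{Sakai} give their integrability condition and extend them to non-identically distributed data. Bias-reducing priors for a common parameter in panel models are studied in~\cite{Arellano}. The closest negative result we know that covers a large class of priors is due to Ritov et al.~\cite{Ritov}: in the white noise model, a prior supported on a smoothness class cannot estimate all bounded linear functionals at the parametric rate. That failure comes from shrinkage in infinitely many poorly observed directions. It says nothing about a smooth parametric model in which every direction is well observed. We therefore ask:

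\medskip
\emph{For a fixed questionnaire with $p\ll N\ll p^2$, is there any prior whose posterior estimates every contrast at the parametric rate?}
\medskip

The fixed-dimensional expansions cannot answer this question. The prior may be hierarchical or discrete, may couple all coordinates, and may oscillate on the scale of the noise. We have no Laplace approximation for such a posterior.

We work instead with the divergence $\KL(f_\theta\|f_\pi)$ from the sampling law to the Bayes marginal. Its fixed-dimensional behavior is due to Clarke and Barron~\cite{Clarke}, and Abbott and Machta~\cite{Abbott} use its variation to measure the bias of a prior. A leave-one-out expansion expresses its gradient through the bias and the second moments of the posterior. A channel capacity argument then shows that small bias forces these second moments to take their classical values, whatever the prior. This determines the gradient in terms of the model alone. If the resulting field has nonzero circulation, no prior can have small bias.

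\subsection{Main contributions}

\begin{itemize}
\item We prove a rigidity theorem for smooth choice models with arbitrary fixed questionnaires (Theorem~\ref{thm:rigid}). Any prior whose posterior is localized and avoids a bias of order $p/\sqrt N$ must solve Hartigan's equations after coarse-graining. No regularity of the prior is assumed, and the theorem applies from $N\asymp p\log N$ onward.

\item We deduce a lower bound for all priors when those equations are not integrable (Theorem~\ref{thm:noprior}). In the BTL model they are integrable, and we show that the Jeffreys posterior suffers from the barrier on every questionnaire of bounded coherence (Corollary~\ref{cor:jeffreys}).

\item For panels of respondents, we show that some prior breaks the barrier if and only if the equations are integrable (Theorem~\ref{thm:panel}). Integrability fails for Plackett--Luce rankings and for power utilities (Proposition~\ref{prop:curl}). For rankings, every posterior based on the full data is polynomially suboptimal, while a posterior based on the top choices alone is rate-optimal (Corollary~\ref{cor:PL}).
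\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:rate} treats panels. Section~\ref{sec:conclusion} discusses the scope of the results. The main proofs are in Section~\ref{sec:proofs}, and auxiliary arguments are in the appendices.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and nuclear norms. $\KL$ is the Kullback--Leibler divergence and $\MI$ is mutual information. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the number $L$ in Assumption~\ref{ass}.

\section{Model Setup and Integrability}\label{sec:model}

\subsection{Questionnaire and Responses}

The responses $Y=(Y_1,\dots,Y_N)$ are independent and take finitely many values, with
\[
\PP_\theta(Y_i=y)=\exp\ell_i(y,X_i\theta),\qquad \theta\in\R^p .
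\]
The matrices $X_i\in\R^{k\times p}$ are fixed and form the questionnaire. Let $f_\theta$ be the probability mass function of $Y$, and let $\mathcal I_i(\eta)$ be the $k\times k$ Fisher information of response $i$ about $\eta=X_i\theta$. The total information is
\[
H(\theta)=\sum_{i=1}^N X_i^\top \mathcal I_i(X_i\theta)X_i .
\]
Following~\cite{LiXu}, we assume that $W=N^{-1}\sum_iX_i^\top X_i$ is positive definite and define the coherence level and the query-wise norm. We also use a standardized norm:
\[
\mu_Q=\frac1p\max_i\|X_iW^{-1}X_i^\top\|,\qquad \qn v=\max_i|X_iv|,\qquad |v|_*=\sqrt{Nv^\top Wv}.
\]
Distances to sets are always taken in $|\cdot|_*$. The ground truth ranges over a set $\Theta\subset\R^p$.

\begin{assumption}[Bounded Coherence and Dynamic Range]\label{ass}
For some $L\ge1$:
\begin{itemize}
\item[(i)] $k\le L$ and $\mu_Q\le L$;
\item[(ii)] each $\ell_i(y,\cdot)$ is $C^3$, and its first three derivatives have operator norm at most $L$ on $\R^k$;
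\item[(iii)] $\PP_\theta(Y_i=y)\ge1/L$ and $\mathcal I_i(X_i\theta)\succeq L^{-1}I_k$ for all $\theta\in\Theta$, $i$ and $y$.
\end{itemize}
\end{assumption}

\begin{example}[BTL Model]\label{ex:btl}
Let $k=1$ and $\ell_i(y,\eta)=y\eta-\Psi(\eta)$, where $y\in\{0,1\}$ and $\Psi(\eta)=\log(1+e^\eta)$. Let $\Theta=\{\qn\theta\le\log B\}$ with $B>1$. This is the model of~\cite{LiXu} with homogeneous equality constraints, and $L$ depends only on $B$ and $\mu_Q$.
\end{example}

\begin{example}[Panel of Respondents]\label{ex:panel}
Each of $m$ respondents has a parameter $\theta_b\in\R^k$ and gives $n$ independent responses from a fixed one-respondent model $\ell$. The matrix $X_i$ selects the parameter of the relevant respondent, so $p=km$, $N=mn$ and $\mu_Q=1/k$. We take $\Theta=\Theta_1^m$, where $\Theta_1$ is a fixed compact convex set with nonempty interior. The next two examples are one-respondent models with $k=2$.
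\end{example}

\begin{example}[Plackett--Luce Rankings]\label{ex:pl}
Three items have utilities $\eta_1,\eta_2$ and $\eta_3=0$. Put $P_j=e^{\eta_j}/\sum_le^{\eta_l}$. The ranking with $j$ first and $l$ second has probability $P_jP_l/(1-P_j)$~\cite{Plackett}. The panel can also be read as one decision maker who ranks $2m+1$ items in triples that share a reference item.
\end{example}

\begin{example}[Power Utility]\label{ex:power}
Let $U(x)=\alpha x^\lambda$, with $(\alpha,\lambda)$ restricted to a compact box in $(0,\infty)^2$ that contains $\Theta_1$. A response consists of two BTL comparisons, of $x=1$ with $x=0$ and of $x=e$ with $x=0$. We modify $\ell$ outside a neighborhood of the box so that Assumption~\ref{ass}(ii) holds. This does not affect priors supported on the box.
\end{example}

\subsection{Posterior Risks}

A prior is any Borel probability measure $\pi$ on $\R^p$. It may depend on the questionnaire and need not be supported in $\Theta$. Let $\vartheta$ be a draw from the posterior and put $\Delta=\vartheta-\theta$. The expectation $\E_\theta$ is over both $Y\sim f_\theta$ and this draw.

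\begin{definition}[Contrast Risk, Bias and Query-wise Risk]
\begin{gather*}
\mathcal R_q(\pi)=\sup_{\theta\in\Theta}\sup_{a\ne0}\frac{(\E_\theta|a^\top\Delta|^q)^{1/q}}{\sqrt{a^\top H(\theta)^{-1}a}},\qquad
\mathcal B(\pi)=\sup_{\theta\in\Theta}|\E_\theta\Delta|_*,\\
\mathcal Q(\pi)=\sqrt{N/p}\,\sup_{\theta\in\Theta}\big(\E_\theta\qn\Delta^4\big)^{1/4}.
\end{gather*}
\end{definition}

Thus $\mathcal R_q$ is measured in Cram\'er--Rao standard errors, and the parametric rate corresponds to $\mathcal R_q=O(1)$. The quantity $\mathcal B$ is the standardized bias of the posterior mean, and is set to $\infty$ if that mean does not exist. The normalization of $\mathcal Q$ is the query-wise minimax scale of~\cite{LiXu}. Our proofs need only a weak form of query-wise localization, measured for $K\ge1$ by
\[
\mathcal D_K(\pi)=\frac1p\sup_{\theta\in\Theta}\E_\theta\dist\big(\Delta,\{v:\qn v\le K\sqrt{p/N}\}\big)^2 .
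\]
Since $H\succeq NW/L$ on $\Theta$ and $|v|_*\le\sqrt N\qn v$, we have
\begin{equation}\label{eq:relations}
\mathcal R_q\ge\mathcal B/\sqrt L\quad(q\ge1),\qquad \mathcal D_K\le\mathcal Q^4/K^2 .
\end{equation}

\subsection{Integrability}

\begin{definition}[Hartigan Field]
With $H^{rs}$ denoting the entries of $H^{-1}$, let
\[
\omega_t(\theta)=\sum_{r,s}H^{rs}\,\partial_sH_{tr}=-\sum_{r,s}H_{tr}\,\partial_sH^{rs},\qquad t=1,\dots,p .
\]
The field $\omega$ is \emph{closed} on an open set if its Jacobian is symmetric there.
\end{definition}

In fixed dimension, the leading bias of the posterior mean under a smooth prior density $\pi$ is $H^{-1}(\nabla\log\pi-\omega)$~\cite{Hartigan,Sakai}. Hartigan's equations are $\nabla\log\pi=\omega$. In a panel, $\omega(\theta)=(\omega^{(1)}(\theta_b))_{b\le m}$, where $\omega^{(1)}$ is the field of the one-respondent model.

\begin{proposition}\label{prop:curl}
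If $k=1$, and in particular in the BTL model, then $\omega=\nabla\log\det H$. In Examples~\ref{ex:pl} and~\ref{ex:power}, $\omega^{(1)}$ is not closed on any nonempty open subset of $\Theta_1$.
\end{proposition}

The proof is in Appendix~\ref{app:curl}.

\section{Lower Bounds}\label{sec:lower}

\subsection{Rigidity of the Prior}

Call a $C^1$ path $\gamma:[0,1]\to\R^p$ \emph{admissible} if $\qn{\dot\gamma(t)}\le L$ and $\gamma(t)+v\in\Theta$ for all $t$ and all $v$ with $\qn v\le1/L$. Write $\int_\gamma\omega=\int_0^1\dot\gamma^\top\omega(\gamma)\,dt$. The natural size of this integral is $p$.

\begin{theorem}\label{thm:rigid}
Let Assumption~\ref{ass} hold, and let $\delta$ and $K$ satisfy
\begin{equation}\label{eq:regime}
0<\delta\le c,\qquad p\ge\delta^{-2},\qquad K\ge1,\qquad K^3\sqrt{p\log N/N}\le\delta^4 .
\end{equation}
There is a compact convex set $A$ with $0\in A\subset\{\qn v\le\delta\}$ for which the following holds. If a prior $\pi$ satisfies
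\begin{equation}\label{eq:hyp}
\mathcal B(\pi)\le\delta\,\frac p{\sqrt N}\qquad\text{and}\qquad\mathcal D_K(\pi)\le\delta,
\end{equation}
then its local log-mass
\[
M_\pi(\theta)=\log\int\exp\{-L\dist(u-\theta,A)^2\}\,\pi(du)
\]
obeys, along every admissible path $\gamma$,
\begin{equation}\label{eq:rigid}
\Big|M_\pi(\gamma(1))-M_\pi(\gamma(0))-\int_\gamma\omega\Big|\le C\delta^{1/4}p .
\end{equation}
\end{theorem}

The proof is deferred to Section~\ref{sec:proofrigid}.

\begin{remark}
\begin{itemize}
\item[(i)] For fixed $\delta$ one may take $K\asymp(N/(p\log N))^{1/6}$. By~\eqref{eq:relations}, the second condition in~\eqref{eq:hyp} then allows the posterior to miss the query-wise minimax scale by a power of $N/p$.
\item[(ii)] Inequality~\eqref{eq:rigid} is an integrated form of $\nabla\log\pi=\omega$. It shows that neither dependence across coordinates nor fine-scale structure lets a prior escape these equations.
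\end{itemize}
\end{remark}

\subsection{Lower Bounds for Posteriors}

On a closed path the prior disappears from~\eqref{eq:rigid}.

\begin{theorem}\label{thm:noprior}
Let Assumption~\ref{ass} hold, and suppose that $|\int_\gamma\omega|\ge\kappa p$ for some closed admissible path and some $\kappa>0$. There is $\delta=\delta(L,\kappa)>0$ such that, if $p\ge\delta^{-2}$ and $K:=\delta^{4/3}(N/(p\log N))^{1/6}\ge1$, then every prior satisfies
\[
\mathcal B(\pi)>\delta\frac p{\sqrt N}\qquad\text{or}\qquad\mathcal D_K(\pi)>\delta .
\]
In the second case $\mathcal Q(\pi)\ge\delta\,(N/(p\log N))^{1/12}$.
\end{theorem}

\begin{proof}
Choose $\delta\le c$ with $C\delta^{1/4}<\kappa$ in Theorem~\ref{thm:rigid}. Then~\eqref{eq:hyp} is impossible. The last claim follows from~\eqref{eq:relations}.
\end{proof}

On such a questionnaire, suppose that a posterior contracts at close to the query-wise minimax scale. Then for some contrast its mean has squared error at least a constant times $p^2/N$ times the Cram\'er--Rao bound.

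In the BTL model there is no circulation, and Theorem~\ref{thm:rigid} instead identifies the only candidate prior, namely $\det H$. The Jeffreys prior is its square root. Although the Jeffreys posterior mode is Firth's bias-reduced estimator~\cite{Firth}, the posterior itself does not escape the barrier.

\begin{corollary}[Jeffreys Posterior]\label{cor:jeffreys}
In Example~\ref{ex:btl}, let $\pi$ have density proportional to $(\det H)^\alpha$, where $\alpha>0$ and $\alpha\ne1$. There are $c,C>0$, depending only on $B$, $\alpha$ and an upper bound for $\mu_Q$, such that on every questionnaire with $p\ge C\log^8N$ and $N\ge Cp\log^{33}N$,
\[
\mathcal B(\pi)\ge\frac{c}{\log^4N}\,\frac p{\sqrt N}\qquad\text{or}\qquad
\mathcal Q(\pi)\ge\frac{c}{\log^4N}\Big(\frac Np\Big)^{1/12}.
\]
\end{corollary}

The proof is deferred to Section~\ref{sec:proofjeffreys}. We have not optimized the logarithms.

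\section{The Posterior Error Rate}\label{sec:rate}

For panels, the two alternatives in Theorem~\ref{thm:noprior} combine into an unconditional bound on the contrast risk. In this section, constants may depend on the one-respondent model, on $\Theta_1$ and on $q$.

\begin{theorem}\label{thm:panel}
Consider a panel satisfying Assumption~\ref{ass}. Suppose that on a neighborhood of $\Theta_1$ the one-respondent model is real-analytic and identifiable. Let $q>2$, $m\ge C$ and $n\ge C\log m$. The infima below are over all priors on $\R^p$.
\begin{itemize}
\item[(i)] If $\omega^{(1)}$ is not closed on the interior of $\Theta_1$, then
\[
\min\Big\{\frac p{\sqrt N},\ \Big(\frac N{p\log N}\Big)^{\frac{q-2}{6q}}\Big\}\ \lesssim\ \inf_\pi\mathcal R_q(\pi)\ \lesssim\ 1+\frac p{\sqrt N}.
\]
\item[(ii)] If $\omega^{(1)}$ is closed there, then $\inf_\pi\mathcal R_q(\pi)\lesssim1+p^2/N^{3/2}$.
\end{itemize}
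\end{theorem}

In case (ii), some prior attains the parametric rate from $N\asymp p^{4/3}$. In case (i), along any sequence with $N/(p\log N)\to\infty$, the rate is attained by some prior if and only if $N\gtrsim p^2$. The upper bounds follow from classical expansions for product priors. The new content is the lower bound, which covers every way of pooling respondents.

\begin{corollary}[Rankings]\label{cor:PL}
Consider the Plackett--Luce panel, and fix $\epsilon\in(0,1/2)$. For all sufficiently large $p$ the following hold.
\begin{itemize}
\item[(i)] If $p^{1+\epsilon}\le N\le p^{2-\epsilon}$, then $\mathcal R_4(\pi)\ge p^{\epsilon/13}$ for every prior $\pi$.
\item[(ii)] If $p^{13/7}\log p\le N\le p^2$, then $\inf_\pi\mathcal R_4(\pi)\asymp p/\sqrt N$.
\item[(iii)] Keep only the top choice of each ranking, and give the respondents independent uniform priors on $(P_1,P_2,P_3)$. If $N\ge Cp\log p$, the resulting posterior has $\mathcal R_4\le C$, with the standard errors still computed from the full rankings.
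\end{itemize}
\end{corollary}

Both results are proved in Section~\ref{sec:proofpanel}. By part (iii), the data contain enough information to estimate every contrast at the parametric rate. The loss in part (i) comes from applying Bayes' rule to the full, correctly specified likelihood.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that Hartigan's equations constrain arbitrary priors far beyond the range of the Laplace approximation. When they have no solution, the quadratic barrier cannot be removed by the choice of prior. This happens in instances of both model extensions proposed in~\cite{LiXu}.

Three limits of the results should be noted. First, the bad contrast and ground truth may depend on the prior, so a prior tailored to one prespecified contrast is not excluded. Nor are priors that depend on the responses. Second, the lower bounds concern moments. The unconditional bound needs $q>2$, and the bound on the posterior mean assumes localization. We do not prove a version for convergence in probability. Third, the results concern orders of growth, and the constants in the lower bounds are small. The exact order of the best Bayesian risk for rankings remains open when $N<p^{13/7}\log p$.

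\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{sec:proofrigid}

The statement is invariant under linear changes of $\theta$. We therefore assume $\sum_iX_i^\top X_i=I_p$, so that $|\cdot|_*=|\cdot|$. With $\eps=p/N$,
\begin{equation}\label{eq:frame}
\|X_i\|^2\le L\eps,\qquad
\Big|\sum_iX_i^\top z_i\Big|^2\le\sum_i|z_i|^2,\qquad
\Big\|\sum_iX_i^\top D_iX_i\Big\|\le\max_i\|D_i\| .
\end{equation}
In particular, $L^{-1}I_p\preceq H\preceq LI_p$ on $\Theta$.

Let $s_i$ and $h_i$ be the gradient and Hessian of $\ell_i(Y_i,\cdot)$ at $X_i\theta$. For $v\in\R^p$ put
\[
J_v(\theta)=\sum_iX_i^\top\E_\theta[(s_i^\top X_iv)h_i]X_i,\qquad
T_v(\theta)=\sum_iX_i^\top\E_\theta[(s_i^\top X_iv)s_is_i^\top]X_i .
\]
By~\eqref{eq:frame}, $\|J_v\|+\|T_v\|\lesssim\qn v$. As maps from $(\R^p,\qn\cdot)$ to matrices with the operator norm, $H$ is $C$-Lipschitz, and $J_v$ and $T_v$ are $C\qn v$-Lipschitz.

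Write $J_{t,rs}$ and $T_{trs}$ for the entries of $J_v$ and $T_v$ when $v$ is the $t$-th basis vector. The array $T$ is symmetric, and differentiating $H$ gives $\partial_tH_{rs}=J_{r,st}+J_{s,rt}+T_{trs}$. Substituting this in the definition of $\omega$ and in $\partial_t\log\det H=\sum_{r,s}H^{rs}\partial_tH_{rs}$ yields
\begin{equation}\label{eq:algebra}
\tr(J_vH^{-1})+\tfrac12\tr(T_vH^{-1})=v^\top\omega-\tfrac12v^\top\nabla\log\det H .
\end{equation}

Every realization of $Y$ has positive probability, so~\eqref{eq:hyp} implies that every posterior has a finite second moment. Let $f_\pi=\int f_u\,\pi(du)$ and $\bar\theta=\E[\vartheta\mid Y]$, and define
\[
G(\theta)=\E_\theta\log\frac{f_\pi(Y)}{f_\theta(Y)},\qquad
\beta(\theta)=\E_\theta\Delta,\qquad
\Sigma(\theta)=\E_\theta\Delta\Delta^\top,\qquad
V(\theta)=\E_\theta\Cov(\vartheta\mid Y).
\]
These are finite sums over the realizations of $Y$, and hence are $C^1$ in $\theta$. Let $\rho(t)=t^3/(1+t)$ and $\varrho(\theta)=\sum_i\E_\theta\rho(|X_i\Delta|)$.

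\begin{lemma}[Gradient and Divergence]\label{lem:identities}
For $\theta\in\Theta$ and $v\in\R^p$,
\begin{align}
v^\top\nabla G&=v^\top H\beta+\tfrac12\tr(J_v\Sigma)+\tfrac12\tr(T_vV)+O(\qn v\,\varrho),\label{eq:grad}\\
p+\dv\beta&=\tr(HV)+O(\varrho).\label{eq:div}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:identities}. Equation~\eqref{eq:div} is an analogue of Tweedie's formula for the posterior variance in a Gaussian model~\cite{Efron}.

We next construct $A$ and a smoothing density $\nu$. Set
\[
r=K\sqrt\eps,\qquad\sigma=K/\delta,\qquad w=\sigma\sqrt{\eps\log N}.
\]
By~\eqref{eq:regime}, $\sigma^2w\le\delta$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_p)$. For a large enough constant $C_0$, Gaussian tail bounds show that
\[
A_0=\{v:\qn v\le C_0w,\ |v|\le\sigma(\sqrt p+2)\}
\]
has $\phi_\sigma$-measure at least $1/2$. Let $\nu$ be the probability density proportional to $\phi_\sigma(v)(1-\dist(v,A_0)/\sigma)_+$, and put
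\[
A=\operatorname{supp}\nu+\{v:\qn v\le r\}.
\]
This set is compact and convex, and contains $0$. We have
\begin{equation}\label{eq:A}
\nu\le2\phi_\sigma,\qquad\int|\nabla\nu|\le\frac{4\sqrt p}\sigma,\qquad
\qn v\le Cw\ \text{ and }\ |v|\le(1+4\delta)\sigma\sqrt p\quad(v\in A).
\end{equation}
Since $w\le\delta^3$, a small enough $c$ in~\eqref{eq:regime} gives $Cw\le\delta\le1/L$. Thus $\gamma(t)+A\subset\Theta$ along every admissible path.

Fix $\theta_0$ with $\theta_0+A\subset\Theta$, and put $H_0=H(\theta_0)$ and
\[
d(u)=\dist(u-\theta_0,A),\qquad
\Gamma=p\log\sigma+\tfrac12\log\det H_0,\qquad
\hat\theta=\theta_0+H_0^{-1}\nabla_\theta\log f_{\theta_0}(Y).
\]

\begin{lemma}[Local Information]\label{lem:info}
\begin{itemize}
\item[(i)] For all $u\in\R^p$, $\ |\E_u\hat\theta-u|^2+\|\Cov_u\hat\theta-H_0^{-1}\|_1\lesssim\delta p+d(u)^2$.
\item[(ii)] If $\theta-\theta_0\sim\nu$ and $Y\sim f_\theta$, then $\MI(\theta;Y)\ge\Gamma-C\delta p$.
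\item[(iii)] If $\theta$ has any law on $\theta_0+A$ and $Y\sim f_\theta$, then $\MI(\theta;Y)\le\Gamma+C\delta p$.
\end{itemize}
\end{lemma}

This lemma does not involve the prior. It says that $\nu$ nearly achieves the capacity of the channel from $\theta_0+A$ to $Y$. Its proof is in Appendix~\ref{app:info}. The theorem now follows in four steps.

\step1 \textbf{$G$ is nearly constant on $\theta_0+A$.}
For $\theta\in\Theta$, use~\eqref{eq:hyp} to write $\Delta=\Delta'+\Delta''$ with $\qn{\Delta'}\le r$ and $\E_\theta|\Delta''|^2\le\delta p$. We have $\rho(a+b)\le8a^3+4b^2$, $Nr^3\le\delta p$ and $|\Delta'|\le K\sqrt p$. Hence, on $\Theta$,
\begin{equation}\label{eq:apriori}
\varrho\le12\delta p,\qquad\tr V\le\tr\Sigma\le4K^2p,\qquad|v^\top H\beta|\le L\delta p\qn v .
\end{equation}
Then~\eqref{eq:grad} gives $|v^\top\nabla G|\lesssim K^2p\qn v$. Since $K^2w\le\delta$,
\begin{equation}\label{eq:osc}
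|G(\theta)-G(\theta_0)|\lesssim\delta p\qquad(\theta\in\theta_0+A).
\end{equation}

\step2 \textbf{The responses resemble a sample generated by the posterior draw.}
Put $M=M_\pi(\theta_0)$, and define the probability measure $\pi'(du)=e^{-Ld(u)^2-M}\pi(du)$. We bound $M$ from above and below with two different experiments.

In the first experiment, draw $u\sim\pi'$, let $\tilde u$ be its projection onto $\theta_0+A$, and draw $Y\sim f_{\tilde u}$. Let $f'$ be the marginal mass function of $Y$. Then
\[
f_\pi(Y)=e^Mf'(Y)\,\E\Big[e^{Ld(u)^2}\frac{f_u(Y)}{f_{\tilde u}(Y)}\,\Big|\,Y\Big].
\]
Assumption~\ref{ass}(ii) gives $\KL(f_{\tilde u}\|f_u)\le Ld(u)^2/2$. By Jensen's inequality, therefore, $\E\log f_\pi(Y)\ge M+\E\log f'(Y)$. Subtracting $\E\log f_{\tilde u}(Y)$ gives $\E G(\tilde u)\ge M-\MI(\tilde u;Y)$. By~\eqref{eq:osc} and Lemma~\ref{lem:info}(iii),
\begin{equation}\label{eq:upper}
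M\le G(\theta_0)+\Gamma+C\delta p .
\end{equation}

In the second experiment, draw $\theta-\theta_0\sim\nu$, then $Y\sim f_\theta$, and then $\vartheta$ from the posterior under $\pi$. Let $f_\nu$ be the marginal mass function of $Y$, and let $\mathbb Q$ be the law of $(\vartheta,Y)$. Compare it with the law $\mathbb M(du,y)=\pi'(du)f_u(y)$. By Bayes' rule,
\[
\frac{d\mathbb Q}{d\mathbb M}(u,y)=\frac{f_\nu(y)}{f_\pi(y)}\,e^{Ld(u)^2+M}.
\]
The definition of $A$ gives $d(\vartheta)\le|\Delta''|$, so $\E d(\vartheta)^2\le\delta p$. By~\eqref{eq:osc} and Lemma~\ref{lem:info}(ii),
\[
0\le\KL(\mathbb Q\|\mathbb M)=M+L\,\E d(\vartheta)^2-\MI(\theta;Y)-\E G(\theta)\le M-\Gamma-G(\theta_0)+C\delta p .
\]
Together with~\eqref{eq:upper}, this proves
\begin{equation}\label{eq:key}
M=G(\theta_0)+\Gamma+O(\delta p),\qquad\KL(\mathbb Q\|\mathbb M)\lesssim\delta p .
\end{equation}

\step3 \textbf{The second moments are classical.}
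We remain in the second experiment. Put $\bar V=\E V(\theta)$ and $\bar\Sigma=\E\Sigma(\theta)$. We claim that
\begin{equation}\label{eq:moments}
\|\bar V-H_0^{-1}\|_1+\|\bar\Sigma-2H_0^{-1}\|_1\lesssim\delta^{1/4}p .
\end{equation}
Let $U=\E(\bar\theta-\hat\theta)(\bar\theta-\hat\theta)^\top$, so that $\E(\vartheta-\hat\theta)(\vartheta-\hat\theta)^\top=\bar V+U$. Decompose
\[
H_0^{1/2}(\bar V+U)H_0^{1/2}-I_p=F_+-F_-
\]
into its positive and negative parts. Let $P$ be the orthogonal projection onto the range of $F_+$.

For fixed $u$, consider $Z_u(Y)=|PH_0^{1/2}(\hat\theta-\E_u\hat\theta)|$ and $z(u)=\E_uZ_u$. Let $a$ be a unit vector attaining this norm at $Y$. Changing $Y_i$ alone lowers $Z_u$ by at most $2L|X_iH_0^{-1/2}Pa|$, and the squares of these numbers sum to at most $4L^3$. Lemma~\ref{lem:conc} thus gives $\E_u\exp\{c(Z_u-z(u))_+^2\}\le2$ for every $u$. The same bound holds under $\mathbb M$. The inequality $\E_{\mathbb Q}g\le\KL(\mathbb Q\|\mathbb M)+\log\E_{\mathbb M}e^g$ and~\eqref{eq:key} now yield
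\[
\E\big(Z_\vartheta(Y)-z(\vartheta)\big)_+^2\lesssim\delta p .
\]
By Lemma~\ref{lem:info}(i), $z(u)^2\le\tr P+C(\delta p+d(u)^2)$ and $|\E_u\hat\theta-u|^2\lesssim\delta p+d(u)^2$. Apply these at $u=\vartheta$ and use the triangle inequality in $L^2$:
\[
(\tr P+\tr F_+)^{1/2}=\big(\E|PH_0^{1/2}(\hat\theta-\vartheta)|^2\big)^{1/2}\le\sqrt{\tr P}+C\sqrt{\delta p}.
\]
Hence $\tr F_+\lesssim\sqrt\delta\,p$.

For a bound in the other direction, integrate by parts. By~\eqref{eq:hyp} and~\eqref{eq:A},
\[
|\E\dv\beta(\theta)|\le\mathcal B(\pi)\int|\nabla\nu|\lesssim\delta p .
\]
Also $|\tr((H-H_0)V)|\lesssim wK^2p\le\delta p$ on $\theta_0+A$. Averaging~\eqref{eq:div} therefore gives $\tr(H_0\bar V)=p+O(\delta p)$. Consequently
\[
\tr(H_0U)+\tr F_-=\tr F_++p-\tr(H_0\bar V)\lesssim\sqrt\delta\,p .
\]
Both terms on the left are nonnegative. It follows that $\tr U+\|\bar V-H_0^{-1}\|_1\lesssim\sqrt\delta\,p$.

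Finally, $\bar\Sigma=\bar V+\E(\bar\theta-\theta)(\bar\theta-\theta)^\top$. Write $\bar\theta-\theta=(\hat\theta-\theta)+(\bar\theta-\hat\theta)$. By Lemma~\ref{lem:info}(i), the second moment matrix of the first summand is within $C\delta p$ of $H_0^{-1}$ in nuclear norm. That of the second is $U$. By Cauchy--Schwarz, the cross terms have nuclear norm at most $C\sqrt{p\tr U}\lesssim\delta^{1/4}p$. This proves~\eqref{eq:moments}.

\step4 \textbf{Integration along the path.}
Let $\bar G(t)=\int G(\gamma(t)+v)\nu(v)\,dv$. Apply the preceding steps at $\theta_0=\gamma(t)$, and average~\eqref{eq:grad} in the direction $\dot\gamma=\dot\gamma(t)$. By~\eqref{eq:apriori}, the bias term and the remainder are $O(\delta p)$. Replacing $J_{\dot\gamma}$ and $T_{\dot\gamma}$ by their values at $\theta_0$ costs $O(wK^2p)=O(\delta p)$. By~\eqref{eq:moments} and~\eqref{eq:algebra},
\begin{align*}
\bar G'(t)&=\tr(J_{\dot\gamma}H_0^{-1})+\tfrac12\tr(T_{\dot\gamma}H_0^{-1})+O(\delta^{1/4}p)\\
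&=\dot\gamma^\top\omega(\gamma(t))-\tfrac12\tfrac d{dt}\log\det H(\gamma(t))+O(\delta^{1/4}p).
\end{align*}
By~\eqref{eq:osc} and~\eqref{eq:key},
\[
M_\pi(\gamma(t))=\bar G(t)+\tfrac12\log\det H(\gamma(t))+p\log\sigma+O(\delta p).
\]
Integrating the first relation over $[0,1]$ and using the second at $t=0,1$ gives~\eqref{eq:rigid}.\qed

\subsection{Proof of Corollary~\ref{cor:jeffreys}}\label{sec:proofjeffreys}

Keep the normalization~\eqref{eq:frame}. By the Cauchy--Binet formula, $\det H(\theta)$ decays exponentially as $|\theta|\to\infty$, so the prior is proper. Let $\delta=c_1\log^{-4}N$ with $c_1$ small, and let $K=\delta^{4/3}(N/(p\log N))^{1/6}$. The conditions on $p$ and $N$ imply~\eqref{eq:regime}.

\step1 \textbf{The local log-mass.}
For $\theta\in\Theta$ and all $v$,
\begin{equation}\label{eq:logdet}
|\log\det H(\theta+v)-\log\det H(\theta)|\lesssim\eps\sum_i|X_iv|\le\frac p{\sqrt N}|v| .
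\end{equation}
The upper bound on the difference follows from concavity of $\log\det$, since $\Psi''$ is Lipschitz and $X_iH(\theta)^{-1}X_i^\top\lesssim\eps$. For the lower bound, Cauchy--Binet shows that $\log\det\sum_ie^{t_i}X_i^\top X_i$ is convex in $(t_i)$. Its partial derivatives at $t_i=\log\Psi''(X_i\theta)$ are $O(\eps)$, and $\log\Psi''$ is $1$-Lipschitz.

Since $|v|\le\delta\sqrt N+\dist(v,A)$ and $\eps\le\delta^2$, inequality~\eqref{eq:logdet} gives
\[
|\log\pi(\theta+v)-\log\pi(\theta)|\le C\delta p+\delta L\dist(v,A)^2 .
\]
Let $\Lambda(t)=\int e^{-tL\dist(v,A)^2}dv$. Then $\Lambda$ is decreasing, while $t^{p/2}\Lambda(t)=\int e^{-L\dist(v,\sqrt tA)^2}dv$ is increasing. So $|\log\Lambda(1\pm\delta)-\log\Lambda(1)|\le\delta p$. Hence
\begin{equation}\label{eq:Mjeff}
M_\pi(\theta)=\alpha\log\det H(\theta)+\mathrm{const}+O(\delta p)\qquad(\theta\in\Theta).
\end{equation}

\step2 \textbf{A path along which the information changes.}
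For $Z\sim\mathcal N(0,I_p)$,
\[
\E\sum_i|X_i|^2(X_iZ)^2=\sum_i|X_i|^4\ge p^2/N,\qquad\E\qn Z^2\lesssim\eps\log N .
\]
By homogeneity, some $z$ with $\qn z=\min\{1,\frac12\log B\}$ satisfies $\sum_i|X_i|^2(X_iz)^2\gtrsim p/\log N$. The path $t\mapsto tz$ is admissible once $L$ is large enough in terms of $B$. Since $H(0)=I_p/4$, concavity gives
\[
\log\det H(z)-\log\det H(0)\le-\sum_i|X_i|^2\tanh^2(X_iz/2)\le-cp/\log N .
\]
If~\eqref{eq:hyp} held, then~\eqref{eq:rigid},~\eqref{eq:Mjeff} and $\omega=\nabla\log\det H$ would give $|\alpha-1|/\log N\lesssim\delta^{1/4}$. This is false for small $c_1$. So either $\mathcal B>\delta p/\sqrt N$, or $\mathcal Q^4>\delta K^2$ by~\eqref{eq:relations}. These give the two stated bounds.\qed

\subsection{Proofs of Theorem~\ref{thm:panel} and Corollary~\ref{cor:PL}}\label{sec:proofpanel}

\noindent\textbf{Lower bound in Theorem~\ref{thm:panel}.}
By Stokes' theorem, $\omega^{(1)}$ has nonzero circulation around some small circle in the interior of $\Theta_1$. Move all $m$ respondents around this circle together. After enlarging $L$, we obtain a closed admissible path with $|\int_\gamma\omega|=\kappa p$, where $\kappa>0$ does not depend on $m$ or $n$. Theorem~\ref{thm:noprior} applies.

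In its first case, $\mathcal R_q\gtrsim p/\sqrt N$ by~\eqref{eq:relations}. In its second case, put $r=K\sqrt{k/n}$. Setting to zero the blocks of $\Delta$ with $|\Delta_b|>r$ produces a vector of query-wise norm at most $r$. Since $|v|_*^2=n\sum_b|v_b|^2$ and $\E_\theta|\Delta_b|^q\lesssim\mathcal R_q^qn^{-q/2}$,
\[
\delta<\mathcal D_K\le\frac np\sup_{\theta\in\Theta}\sum_br^{2-q}\,\E_\theta|\Delta_b|^q\lesssim\mathcal R_q^qK^{2-q}.
\]
Thus $\mathcal R_q\gtrsim K^{(q-2)/q}$, as required.

\medskip\noindent\textbf{Upper bounds in Theorem~\ref{thm:panel}.}
Under a product prior the $\Delta_b$ are independent. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum_b\xi_b\|_{L^q}\lesssim(\sum_b\|\xi_b\|_{L^q}^2)^{1/2}$ for independent centered $\xi_b$. Hence
\begin{equation}\label{eq:product}
\mathcal R_q\lesssim\sqrt n\,\sup_{\theta,b}\big(\E_\theta|\Delta_b|^q\big)^{1/q}+\sqrt{mn}\,\sup_{\theta,b}|\E_\theta\Delta_b| .
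\end{equation}
Let $\Theta_2$ be a small compact convex neighborhood of $\Theta_1$. For the uniform prior on $\Theta_2^m$, Lemma~\ref{lem:classical} bounds~\eqref{eq:product} by $C(1+\sqrt{m/n})$. This proves (i). In case (ii), analyticity and convexity give $\omega^{(1)}=\nabla\varphi$ on $\Theta_2$. For the product of densities proportional to $e^\varphi$ on $\Theta_2$, the same lemma gives the bound $C(1+\sqrt m/n^{3/2})$.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:PL}.}
Parts (i) and (ii) follow from Proposition~\ref{prop:curl} and Theorem~\ref{thm:panel}(i) with $q=4$. For (ii), the first term in the minimum is the smaller one when $N^7\ge p^{13}\log N$.

For (iii), fix a respondent with utilities $(\eta_1,\eta_2,0)$. Let $S_j\sim\mathrm{Bin}(n,P_j)$ count the rankings in which item $j$ comes first. The posterior of $(P_1,P_2,P_3)$ is Dirichlet with parameters $S_j+1$. A posterior draw of $\eta_j$ is therefore $\log\xi_j-\log\xi_3$, where the $\xi_j\sim\mathrm{Gamma}(S_j+1)$ are conditionally independent. Up to an additive constant, $\E[\log\xi_j\mid S_j]$ is the harmonic number $\int_0^1(1-(1-t)^{S_j})\,dt/t$. Since $\E(1-t)^{S_j}=(1-P_jt)^n$,
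\[
\E[\log\xi_j-\log\xi_3]=\int_{P_3}^{P_j}\frac{1-(1-x)^n}x\,dx=\eta_j+O(e^{-cn}).
\]
Given $S_j$, the $L^4$ norm of $\log(\xi_j/(S_j+1))$ is $O((S_j+1)^{-1/2})$. Also, $S_j\ge nP_j/2$ outside an event of probability $e^{-cn}$, on which $|\log((S_j+1)/(nP_j))|\lesssim\log n$. Binomial moment bounds now give $\|\log(\xi_j/(nP_j))\|_{L^4}\lesssim n^{-1/2}$. By~\eqref{eq:product}, $\mathcal R_4\lesssim1+\sqrt{mn}\,e^{-cn}$, which is bounded when $n\ge C\log m$.\qed

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:curl}}\label{app:curl}

If $k=1$, then $\partial_sH_{tr}$ is symmetric in all three indices. So $\omega_t=\sum_{r,s}H^{rs}\partial_tH_{rs}=\partial_t\log\det H$.

\medskip\noindent\textbf{Plackett--Luce rankings.}
The information of one ranking is a graph Laplacian. For $\{i,j,l\}=\{1,2,3\}$, the two stages of the ranking give the edge $\{j,l\}$ the weight
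\[
P_jP_l+P_i\frac{P_jP_l}{(1-P_i)^2}=P_1P_2P_3\,g(P_i),\qquad g(x)=\frac1x+\frac1{(1-x)^2}.
\]
Put $g_j=g(P_j)$ and $D=g_1g_2+g_1g_3+g_2g_3$. In the coordinates $(\eta_1,\eta_2)$,
\[
\mathcal I=P_1P_2P_3\begin{pmatrix}g_2+g_3&-g_3\\-g_3&g_1+g_3\end{pmatrix},\qquad
\mathcal I^{-1}=\frac1{P_1P_2P_3D}\begin{pmatrix}g_1+g_3&g_3\\g_3&g_2+g_3\end{pmatrix}.
\]
Let $\psi(x)=x(1-x)g'(x)=1-x^{-1}+2x(1-x)^{-2}$ and $\psi_j=\psi(P_j)$. Since $\partial_lP_j=P_j(\mathbf 1\{j=l\}-P_l)$, the rows of the last matrix in parentheses have divergences $\psi_1-\psi_3$ and $\psi_2-\psi_3$. Hence
\begin{gather*}
\omega^{(1)}=\nabla\log(P_1P_2P_3D)-(a_1,a_2)^\top/D,\\
a_1=g_3(\psi_1-\psi_2)+g_2(\psi_1-\psi_3),\qquad a_2=g_3(\psi_2-\psi_1)+g_1(\psi_2-\psi_3).
\end{gather*}
At $(P_1,P_2,P_3)=(\frac12,\frac13,\frac16)$ we have the following values, all of them exact:
\[
\begin{array}{c|rrr|rrr}
j&g_j&\partial_1g_j&\partial_2g_j&\psi_j&\partial_1\psi_j&\partial_2\psi_j\\\hline
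1&6&3&-2&3&7&-14/3\\
2&5.25&0.375&-0.5&-0.5&-3&4\\
3&7.44&2.712&1.808&-4.52&-3.336&-2.224
\end{array}
\]
They give $D=115.2$, $\partial_1D=73.62$, $\partial_2D=-11.76$, $a_1=65.52$, $a_2=-1.92$, $\partial_1a_2=-69.816$ and $\partial_2a_1=-74.736$. Therefore
\[
\partial_1\omega^{(1)}_2-\partial_2\omega^{(1)}_1
=-\frac{D(\partial_1a_2-\partial_2a_1)-a_2\partial_1D+a_1\partial_2D}{D^2}=\frac{361}{76800}\ne0 .
\]
The curl is real-analytic on $\R^2$, so it does not vanish identically on any open set.

\medskip\noindent\textbf{Power utility.}
If $\omega^{(1)}$ were closed on a disc, there would be a positive density $\pi$ on it with $\nabla\log\pi=\omega^{(1)}$. Equivalently, $\dv(\pi\mathcal I^{-1}\nabla F)=0$ for both coordinate functions $F=\alpha$ and $F=\lambda$. This equation keeps its form under a change of variables when $\pi$ is transformed as a density.

Use the log-odds $x=\alpha$ and $y=\alpha e^\lambda$, in which $\mathcal I=\operatorname{diag}(\Psi''(x),\Psi''(y))$. Write $\pi=\Psi''(x)\Psi''(y)e^\varphi$. The equation becomes
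\[
\Psi''(y)(F_{xx}+\varphi_xF_x)+\Psi''(x)(F_{yy}+\varphi_yF_y)=0 .
\]
Taking $F=x$ gives $\varphi_x=0$. Taking $F=\log y-\log x$ then gives $\varphi_y=1/y-y\Psi''(y)/(x^2\Psi''(x))$. This depends on $x$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:identities}}\label{app:identities}

\step1 \textbf{One response.}
Fix $i$, $y$ and $\eta=X_i\theta$ with $\theta\in\Theta$. Let $s$ and $h$ be the gradient and Hessian of $\ell_i(y,\cdot)$ at $\eta$, and put $g(e)=\exp\{\ell_i(y,\eta+e)-\ell_i(y,\eta)\}$. Let $\langle\cdot\rangle$ be expectation under any law on $\R^k$ with finite second moment, and put $\langle F\rangle'=\langle Fg\rangle/\langle g\rangle$. Denote the mean, second moment matrix and covariance under these two laws by $(b,S,\Omega)$ and $(b',S',\Omega')$. With $t=\langle\rho(|e|)\rangle+\langle\rho(|e|)\rangle'$, we claim that
\begin{equation}\label{eq:one}
\begin{gathered}
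\log\langle g\rangle=s^\top b+\tfrac12\tr(hS)+\tfrac12s^\top\Omega s+O(t),\\
b'=b+\Omega s+O(t),\qquad S'=S+O(t),\qquad\Omega'=\Omega+O(t).
\end{gathered}
\end{equation}
By Assumption~\ref{ass}, $g\le L$ and its first three derivatives are bounded. Treating $|e|\le1$ and $|e|>1$ separately, we get
\begin{gather*}
g(e)=1+s^\top e+\tfrac12e^\top(h+ss^\top)e+O(\rho(|e|)),\\
e\,g(e)=e+ee^\top s+O(\rho(|e|)),\qquad ee^\top g(e)=ee^\top+O(\rho(|e|)).
\end{gather*}
Let $\tau^2=\tr S$. The map $x\mapsto\rho(\sqrt x)$ is convex, so $\rho(\tau)\le t$. If $t$ is below a small constant, then $\tau^3\le2t$ and $\langle g\rangle\ge1/2$. Averaging the three expansions, and expanding $\log\langle g\rangle$ and $1/\langle g\rangle$, gives~\eqref{eq:one}.

Otherwise, Jensen's inequality gives $-L\tau\le\log\langle g\rangle\le\log L$. Every term in~\eqref{eq:one} is then $O(1+\tr S+\tr S')$. This is $O(t)$, because $x^2\le1+2\rho(x)$ and $t$ is bounded below.

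\step2 \textbf{Summation.}
Let $\langle\cdot\rangle_i$ be the posterior expectation given all responses but the $i$-th. Apply~\eqref{eq:one} to the law of $e=X_i\Delta$ under it, with $y=Y_i$. The primed law is then the full posterior. The unprimed moments $(b_i,S_i,\Omega_i)$ are independent of $Y_i$ under $\PP_\theta$.

The leave-one-out posterior is a mixture over $y$ of the full posteriors with $Y_i=y$. Each weight is at most $1\le L\,\PP_\theta(Y_i=y)$. Hence $\E_\theta t\le(L+1)\varrho_i$, where $\varrho_i=\E_\theta\rho(|X_i\Delta|)$. Since $\E_\theta s_i=0$, taking expectations in~\eqref{eq:one} gives
\begin{equation}\label{eq:loo}
\E_\theta b_i=X_i\beta+O(\varrho_i),\quad
\E_\theta S_i=X_i\Sigma X_i^\top+O(\varrho_i),\quad
\E_\theta\Omega_i=X_iVX_i^\top+O(\varrho_i).
\end{equation}
The ratio $f_\pi(Y)/f_\theta(Y)$ equals $\langle g\rangle_i$ times a function of the other responses. Differentiating the finite sum that defines $G$ therefore gives
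\[
v^\top\nabla G=\sum_i\E_\theta\Big[(s_i^\top X_iv)\log\frac{f_\pi(Y)}{f_\theta(Y)}\Big]=\sum_i\E_\theta\big[(s_i^\top X_iv)\log\langle g\rangle_i\big].
\]
Insert~\eqref{eq:one}, use independence and~\eqref{eq:loo}, and note that $|s_i^\top X_iv|\le L\qn v$. This proves~\eqref{eq:grad}. Similarly, differentiating $\E_\theta\bar\theta=\theta+\beta$ gives
\[
p+\dv\beta=\sum_i\E_\theta\big[s_i^\top X_i(\bar\theta-\theta)\big]=\sum_i\E_\theta\big[s_i^\top(b_i+\Omega_is_i)\big]+O(\varrho)=\tr(HV)+O(\varrho).
\]
This is~\eqref{eq:div}.\qed

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

\noindent\textbf{Part (i).}
Put $e_i=X_i(u-\theta_0)$, and evaluate $s_i$ at $\theta_0$. The outcome probabilities have bounded first and second derivatives. Hence
\[
\E_us_i=\mathcal I_i(X_i\theta_0)e_i+O(\min\{|e_i|,|e_i|^2\}),\qquad\Cov_us_i=\mathcal I_i(X_i\theta_0)+O(|e_i|).
\]
Split $u-\theta_0$ into its projection onto $A$ and a remainder of norm $d(u)$. Use~\eqref{eq:frame},~\eqref{eq:A} and $\min\{(a+b)^2,(a+b)^4\}\le16a^4+4b^2$ to get
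\begin{gather*}
|\E_u\hat\theta-u|^2\lesssim\sum_i\min\{|e_i|^2,|e_i|^4\}\lesssim w^2\sigma^2p+d(u)^2,\\
\|\Cov_u\hat\theta-H_0^{-1}\|_1\lesssim\eps\sum_i|e_i|\le\sqrt{\eps p}\,|u-\theta_0|\lesssim\sigma\sqrt\eps\,p+d(u)^2 .
\end{gather*}
Both $w\sigma$ and $\sigma\sqrt\eps$ are at most $\delta$.

\medskip\noindent\textbf{Part (ii).}
Since $\nu\le2\phi_\sigma$, we have $\int|v|^2\nu(v)\,dv\ge\sigma^2(p-2\sqrt{2p})$. The differential entropy of $\nu$ is therefore at least $\frac p2\log(2\pi e\sigma^2)-C\sqrt p$. Comparing the conditional law of $\theta$ given $Y$ with $\mathcal N(\hat\theta,H_0^{-1})$ bounds the conditional entropy by
\[
\tfrac p2\log(2\pi)-\tfrac12\log\det H_0+\tfrac12\E(\theta-\hat\theta)^\top H_0(\theta-\hat\theta).
\]
By (i), the last term is at most $p/2+C\delta p$. Subtract the two bounds and use $\sqrt p\le\delta p$.

\medskip\noindent\textbf{Part (iii).}
Let $f^\circ=\int f_{\theta_0+v}\,\phi_\sigma(v)\,dv$. Then $\MI(\theta;Y)\le\sup_{\theta\in\theta_0+A}\KL(f_\theta\|f^\circ)$. Fix such a $\theta$, evaluate $H$, $s_i$ and $h_i$ there, and put
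\[
\zeta=H^{-1}\sum_iX_i^\top s_i+H^{-1/2}Z,
\]
where $Z\sim\mathcal N(0,I_p)$ is independent of $Y\sim f_\theta$. Then $\E\zeta=0$ and $\E\zeta\zeta^\top=2H^{-1}$. Jensen's inequality under the Gaussian law of $\theta+\zeta$ given $Y$ yields
\begin{equation}\label{eq:variational}
-\KL(f_\theta\|f^\circ)\ge\E\log\frac{f_{\theta+\zeta}(Y)}{f_\theta(Y)}+\E\log\phi_\sigma(\theta-\theta_0+\zeta)+\tfrac p2\log(2\pi e)-\tfrac12\log\det H .
\end{equation}
By~\eqref{eq:A} and $\sigma\ge1/\delta$, the second term on the right is at least $-\frac p2\log(2\pi e\sigma^2)-C\delta p$. Also $|\log\det H-\log\det H_0|\lesssim wp$.

By Taylor's formula, the first term equals
\[
\sum_i\E\,s_i^\top X_i\zeta-\tfrac12\E\,\zeta^\top H\zeta+\tfrac12\sum_i\E\,(X_i\zeta)^\top(h_i-\E h_i)X_i\zeta+O\Big(\sum_i\E|X_i\zeta|^3\Big).
\]
The first two terms here are $p$ and $-p$. In the third, independence and centering leave only the contribution of $X_iH^{-1}X_i^\top s_i=O(\eps)$ to each factor $X_i\zeta$. That term is thus $O(N\eps^2)$. By Hoeffding's inequality and~\eqref{eq:frame}, each coordinate of $X_i\zeta$ is sub-Gaussian with variance proxy $O(\eps)$. The remainder is thus $O(N\eps^{3/2})$. Both are $O(\delta p)$, and~\eqref{eq:variational} gives $\KL(f_\theta\|f^\circ)\le\Gamma+C\delta p$.\qed

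\section{Supporting Lemmas}

\begin{lemma}[{\cite[Theorem 6.7]{BLM}}]\label{lem:conc}
Let $Z$ be a function of independent random variables $Y_1,\dots,Y_N$, and let $Z_i$ be its infimum over the value of $Y_i$. If $\sum_i(Z-Z_i)^2\le v$ almost surely, then $\PP(Z-\E Z>t)\le e^{-t^2/(2v)}$ for all $t>0$. Consequently $\E\exp\{(Z-\E Z)_+^2/(4v)\}\le2$.
\end{lemma}

\begin{lemma}[Fixed-Dimensional Expansion]\label{lem:classical}
Let $\Theta_2\subset\R^k$ be compact and convex, with $\Theta_1$ in its interior. Consider a model with finitely many outcomes that is smooth and identifiable on a neighborhood of $\Theta_2$, with positive probabilities and positive definite information $\mathcal I$. Let the prior have a smooth positive density $\pi_1$ on $\Theta_2$. For $n$ independent responses and fixed $q$, uniformly over $\theta\in\Theta_1$,
\[
\E_\theta|\Delta|^q=O(n^{-q/2}),\qquad
\E_\theta\Delta=\frac1n\,\mathcal I^{-1}\big(\nabla\log\pi_1-\omega^{(1)}\big)+O(n^{-2}).
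\]
The constants depend on the model, the prior, $\Theta_1$ and $q$.
\end{lemma}

\begin{proof}
The coefficient of $1/n$ is Hartigan's~\cite{Hartigan}. In the form used here it is~\cite[Corollary 2 and Remark B.1]{Sakai}. We recall why the remainders have the stated orders.

The posterior depends only on the vector $\hat P$ of outcome frequencies. Outside an event of probability $O(e^{-cn})$, $\hat P$ lies in a fixed small neighborhood of the image of $\Theta_1$. On that neighborhood, the log-likelihood has a unique maximizer $u_0(\hat P)$ in $\Theta_2$, which is interior, nondegenerate and smooth in $\hat P$. Laplace's method gives, uniformly,
\[
\E[\,|\vartheta-u_0(\hat P)|^q\mid Y]=O(n^{-q/2}),\qquad\E[\vartheta\mid Y]=u_0(\hat P)+n^{-1}u_1(\hat P)+O(n^{-2}),
\]
with $u_1$ smooth. Expand around $\E_\theta\hat P$, where $u_0=\theta$. The claim follows because $\E_\theta|\hat P-\E_\theta\hat P|^q=O(n^{-q/2})$, and the third and fourth central moments of $\hat P$ are $O(n^{-2})$.
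\end{proof}

\end{document}
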